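\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ad}{\operatorname{ad}}

\title{\textbf{Flatness of Control Systems on Lie Supergroups and Lower Bounds for its Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The super ad-rank condition was introduced as a sufficient condition for local controllability of a linear control system on a Lie supergroup. This article asks whether it gives more, namely an exact dynamic equivalence with a Kalman system on superspace (flatness), and how many derivatives the equivalence needs. We consider control-affine $H^\infty$ systems with independent control vectors, near an equilibrium. Such a system is flat if and only if the rank condition holds and its body is flat. When the rank index and the order of the body are bounded, $O(\log l)$ derivatives suffice, where $l$ is the number of odd controls. Polynomial systems on superspace with a fixed linear body show that this is optimal. We also construct linear systems on nilpotent Lie supergroups $\cG$, with index and body order at most three, which need at least $(1-o(1))\log_2\log_2\dim\cG$ derivatives.
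\end{abstract}

\noindent\textbf{Keywords:} Control system, Lie supergroup, Super ad-rank condition, Differential flatness, Dynamic feedback\\

\noindent\textbf{MSC (2020):} 58A50, 58C50, 93B05, 93B18, 12H05

\tableofcontents

\section{Introduction}

A dynamical system with bosons and fermions is described by commuting and anticommuting variables. The simplest control systems of this kind are the linear systems $\dot x=Ax+Bu$ on superspace. Under the Kalman condition their trajectories can be written down without integration, in terms of arbitrary functions and finitely many of their derivatives. A system with this property is called flat, and the number of derivatives needed to express the state is called its order. On a noncommutative Lie supergroup, the superbracket makes a linear control system nonlinear in coordinates. It is then natural to ask whether the fermionic terms can destroy flatness or raise the order.

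For commuting variables the subject goes back to Hilbert \cite{hilbert}, who showed in 1912 that the solutions of $z'=(y'')^2$ admit no such formula. In 1970, Brunovsk\'y \cite{brunovsky} reduced controllable linear systems to chains of integrators, and Jakubczyk and Respondek \cite{jr} later characterized linearization by static feedback. Flatness was introduced by Fliess, L\'evine, Martin and Rouchon \cite{flmr}. Sluis \cite{sluis} and Rouchon \cite{rouchon} turned Hilbert's argument into the ruled manifold criterion, which shows that flatness is easily destroyed by nonlinear perturbations; see also Pomet \cite{pomet}. A controllable linear part gives linearization by dynamic feedback up to any finite degree (Kang \cite{kang}). Iterating corrections to a flat system leads in general to infinitely many derivatives (Ollivier \cite{ollivier}).

Linear control systems on Lie groups were defined through the normalizer by Ayala and Tirao \cite{ayala}. Sahoo, Pati and Khuntia \cite{spk} extended this setting to Lie supergroups with even and odd controls. They give the super ad-rank condition as a sufficient condition for local controllability, and they observe that it becomes the Kalman condition on superspace. The condition involves an index $p$, the number of brackets with the drift that are needed. On superspace it gives flatness of order at most $p$. The aim of this work is to find how much of this stronger conclusion survives on a Lie supergroup. We know of no earlier study of flatness with odd variables.

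Our results concern control-affine $H^\infty$ systems $\Sigma$ with independent control vectors, $l\geq1$ of which are odd, near an equilibrium. First, $\Sigma$ is flat exactly when it satisfies the rank condition and its body $\Sigma_B$ is flat. The least orders $R$ and $R_B$ of the two systems then satisfy
\[
R_B\le R\le R_B+2p+2p\log_2\bigl(l(R_B+4p+2)\bigr).
\]
So no fermionic nonlinearity destroys flatness. The reason is the exclusion principle, which makes the series of corrections terminate. Second, the logarithm cannot be improved in this class: there are polynomial systems on superspace, with $p=3$ and a chain of four integrators as body, for which $R=\Theta(\log l)$. Third, even for linear systems on nilpotent Lie supergroups, $R$ has no bound in terms of $p$ and $R_B$. We construct such systems with $p,R_B\le3$ and $R\ge(1-o(1))\log_2\log_2\dim\cG$. The exact growth rate within this smaller class is not determined here.

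The article is arranged as follows. Section \ref{sec2} fixes the definitions. Section \ref{sec3} proves the characterization and the upper bound. Section \ref{sec4} proves the two lower bounds and discusses examples. Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

We follow the conventions of Rogers \cite{rogers}. An $H^\infty$ function is a polynomial in the odd variables whose coefficients are real smooth functions of the even variables. It is evaluated on even supernumbers by Taylor expansion. All functions below are germs at the origin and depend on finitely many variables. A \emph{substitution} is the algebra homomorphism obtained by replacing each variable by a function of the same parity that vanishes at the origin. The ideal generated by the odd variables is always denoted by $J$.

We consider $H^\infty$ systems
\begin{equation}\label{sys}
\Sigma:\quad \dot x=F(x,u)=X(x)+\sum_{i=1}^k u_iY^i(x)+\sum_{j=1}^l\nu_j\Xi^j(x),\qquad x\in\R^{m|n}.
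\end{equation}
Here $u=(u_1,\dots,u_k;\nu_1,\dots,\nu_l)\in\R^{k|l}$, the fields $X,Y^i$ are even and the $\Xi^j$ are odd. We assume that $X(0)=0$ and that the control vectors are linearly independent at $0$. The odd states are denoted by $\theta$. The \emph{body} $\Sigma_B$ is the ordinary system obtained by putting $\theta=0$ and $\nu=0$.

The matrices $F_x(0,0)$ and $F_u(0,0)$ are real and block diagonal with respect to parity. For an integer $p\ge1$, we say that $\Sigma$ satisfies the \emph{rank condition with index $p$} if the columns of $F_x(0,0)^jF_u(0,0)$, $0\le j\le p$, span the tangent space.

A \emph{linear control system} on a Lie supergroup $\cG$ has left-invariant control vectors, and its drift is an infinitesimal automorphism. Thus $X$ lies in the normalizer of $\mathfrak g$ and $X_e=0$ \cite{spk}. In a chart at $e$ the system has the form \eqref{sys}, and $(\ad^j(X)Y)_e=(-F_x(0,0))^jY_e$. Hence our rank condition is the super ad-rank condition
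\[
\operatorname{Span}\{\ad^j(X)Y^i,\ \ad^j(X)\Xi^{i'}\mid 0\le j\le p,\ 1\le i\le k,\ 1\le i'\le l\}=\mathfrak g .
\]

Let $\cO_\Sigma$ be the algebra of functions of $x,u,\dot u,\ddot u,\dots$. It carries the even derivation $D$ given by $Dx=F(x,u)$ and $Du^{(s)}=u^{(s+1)}$. Let $\cA$ be the algebra of functions of $w,\dot w,\ddot w,\dots$, where $w\in\R^{k|l}$ and $Dw^{(s)}=w^{(s+1)}$. The functions of $w,\dots,w^{(r)}$ form a subalgebra $\cA^r$, and they are said to have \emph{order} at most $r$.

\begin{definition}
A \emph{flat parametrization} of $\Sigma$ is an invertible substitution $\Phi:\cO_\Sigma\to\cA$ that commutes with $D$. If one exists, then $\Sigma$ is \emph{flat} and $\Phi^{-1}w$ is a \emph{flat output}. The \emph{order} $R(\Sigma)$ is the least order of $\Phi x$ over all flat parametrizations.
\end{definition}

This is the usual notion of flatness at an equilibrium, with odd variables allowed. It identifies the trajectories of $\Sigma$ locally with those of the Kalman system $w^{(R+1)}=v$ on superspace. Since the control vectors are independent, $u$ is a function of $x$ and $\dot x$, so $\Phi u$ has order at most $R+1$.

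We use Brunovsk\'y's theorem \cite{brunovsky} in the following form. If $B$ is injective and $(B,AB,\dots,A^pB)$ is onto, then a linear change of state and an invertible linear feedback turn $\dot x=Ax+Bu$ into chains of integrators of lengths between $1$ and $p+1$. In particular, such a system is flat of order at most $p$.

\section{Characterization of Flatness}\label{sec3}

Let $\eta=(\eta_1,\dots,\eta_l)$ be the odd part of $w$. Grade $\cA=\bigoplus_{d\geq0}\cA_d$ by the \emph{degree} in $\eta,\dot\eta,\dots$. The derivation $D$ preserves this degree. A nonzero monomial cannot repeat an odd variable, and therefore
\begin{equation}\label{pauli}
\cA_d\cap\cA^r=0\qquad\text{if } d>l(r+1).
\end{equation}
The same principle gives an inverse function theorem for differential substitutions. The comparison of weight with degree in its proof is in the spirit of Levi's work on differential ideals \cite{levi}, which Pogudin \cite{pogudin} related to Grassmann algebras.

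\begin{lemma}\label{inverse}
Let $\Theta:\cA\to\cA$ be a substitution commuting with $D$ such that $\Theta w\equiv w \pmod{J^2}$. Then there is a substitution $\widetilde\Theta$ commuting with $D$ such that $\Theta\widetilde\Theta=\mathrm{id}$.
\end{lemma}

\begin{proof}
Let $g=\Theta w-w$ have order at most $c$. By parity, its even components lie in $J^2$ and its odd components lie in $J^3$. Give $w^{(s)}$ the weight $\max(s-c,0)$. Let $\mathcal W_N$ consist of the polynomials of weight at most $N$ in the variables of order greater than $c$, with coefficients in $\cA^c$. Then $D\mathcal W_N\subset\mathcal W_{N+1}$, and so $D^sg\in\mathcal W_s$.

By Taylor's formula, $\Theta f-f$ is a finite sum. Each term is obtained from $f$ by taking one or more partial derivatives, and multiplying by a component of $D^sg$ for each derivative taken in a variable of order $s$. Each such replacement raises the weight by at most $c$ and the degree by at least $2$. Hence
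\[
\mathcal B=\bigoplus_d\,(\cA_d\cap\mathcal W_{cd})
\]
is stable under $\Theta$, and $\mathrm{id}-\Theta$ raises the lowest degree.

There are only $l$ odd variables of each order. So a nonzero monomial of degree $d$ has weight at least $\sum_{i=0}^{d-1}\lfloor i/l\rfloor-cd$, and this exceeds $cd$ for large $d$. Thus the degrees in $\mathcal B$ are bounded, and $\mathrm{id}-\Theta$ is nilpotent on $\mathcal B$. Since $w\in\mathcal B$, the finite sum $\tilde w=\sum_{j\geq0}(\mathrm{id}-\Theta)^jw$ satisfies $\Theta\tilde w=w$. Put $\widetilde\Theta w^{(s)}=D^s\tilde w$.
\end{proof}

Until Theorem \ref{main}, suppose that $l\geq1$, that $\Sigma$ satisfies the rank condition with index $p$, and that $\Sigma_B$ is flat of order $R_B$.

We begin with a normalization. Apply Brunovsk\'y's theorem to the odd block of the linear part. Then add integrators in front of the odd controls until every odd chain has length $p+1$. This does not change $(\cO_\Sigma,D)$, the body or the control-affine form, and it only enlarges the list of states. So we may assume that the odd block of the Kalman matrix of index $p$ is square and invertible.

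Let $(x,u)=(\phi_0,\psi_0)$ be a flat parametrization of the body of order $R_B$, with odd components zero. Put
\[
A=F_x(\phi_0,\psi_0),\qquad B=F_u(\phi_0,\psi_0).
\]
These are block diagonal matrices over $\cA_0$, of orders at most $R_B+1$ and $R_B$ respectively. For $P=B$ or the identity matrix $P=I$, define
\[
P_0=P,\qquad P_{j+1}=AP_j-\dot P_j,\qquad T^P_jh=\sum_{a=0}^{j-1}P_aD^{j-1-a}h .
\]
The $B_j$ are the matrices of Silverman and Meadows \cite{sm}. The order of $P_j$ is at most $R_B+j$, and a telescoping sum gives
\begin{equation}\label{tele}
(D-A)T_j^Ph=PD^jh-P_jh .
\end{equation}
At the origin $B_j=A(0)^jB(0)$. Hence $(B_0,\dots,B_p)$ has a block diagonal right inverse over $\cA_0$, of order at most $R_B+p$, and its odd block is invertible.

To estimate orders, we keep total derivatives apart. Put
\[
\cF^r_j=\cA^r+D\cA^r+\dots+D^j\cA^r\subset\cA^{r+j}.
\]
The identity $gD^jh=\sum_i(-1)^i\binom jiD^{j-i}(g^{(i)}h)$ shows that
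\begin{equation}\label{parts}
\cA^{r-j}\cdot\cF^r_j\subset\cF^r_j\qquad(0\le j\le r).
\end{equation}
A vector is said to lie in one of these spaces if all its components do.

\begin{lemma}\label{linear}
Let $r\ge R_B+p$, and let $E\in\cF^r_p$ be a vector of degree $d$ in one parity block. Then there are vectors $\xi\in\cF^r_{p-1}$ and $v\in\cF^r_p$ of degree $d$, in the same block, with $(D-A)\xi-Bv=E$.
\end{lemma}

\begin{proof}
For $a<j\le p$ we have $R_B+a\le r-(j-1-a)$. So \eqref{parts} gives
\begin{equation}\label{Tbound}
T^P_j\cA^r\subset\cF^r_{p-1}\qquad(j\le p).
\end{equation}
It suffices to treat $E=D^ih$ with $i\le p$ and $h\in\cA^r$ of degree $d$. Using the right inverse, write $I_ih=\sum_{j=0}^pB_jh_j$ with $h_j\in\cA^r$. By \eqref{tele}, the vectors
\[
\xi=T_i^Ih-\sum_{j=0}^pT_j^Bh_j,\qquad v=-\sum_{j=0}^pD^jh_j
\]
solve the equation.
\end{proof}

Next we solve the homogeneous equation in the odd block. There $B_{p+1}=\sum_{a=0}^pB_a\Gamma_a$, with matrices $\Gamma_a$ of order at most $R_B+p+1$. In the coordinates $\theta=\sum_{a=0}^pB_a\theta_a$, the equation $(D-A)\theta=B\nu$ reads
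\begin{equation}\label{chain}
\theta_{a-1}=D\theta_a-\Gamma_a\theta_p\quad(1\le a\le p),\qquad \nu=D\theta_0-\Gamma_0\theta_p .
\end{equation}
So a solution is determined by $\theta_p$. By \eqref{tele}, the solution with $\theta_p=\eta$ is
\begin{equation}\label{first}
\phi_1=T^B_{p+1}\eta-\sum_{a=0}^pT_a^B(\Gamma_a\eta),\qquad
\psi_1=D^{p+1}\eta-\sum_{a=0}^pD^a(\Gamma_a\eta).
\end{equation}

\begin{proposition}\label{series}
The equation $D\phi=F(\phi,\psi)$ has a solution given by finite sums $\phi=\sum_d\phi_d$ and $\psi=\sum_d\psi_d$, where $\phi_d,\psi_d$ have degree $d$ and the terms with $d=0,1$ are those above. The order of $\phi$ is at most $R_B+2p+2p\log_2\bigl(l(R_B+4p+2)\bigr)$.
\end{proposition}

\begin{proof}
Put $r(d)=R_B+p+1+\lfloor p\log_2d\rfloor$. We construct, for $d\geq1$,
\begin{equation}\label{claim}
\phi_d\in\cF^{r(d)}_{p-1},\qquad\psi_d\in\cF^{r(d)}_p,
\end{equation}
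in the block whose parity is that of $d$. For $d=1$, this follows from \eqref{Tbound}, \eqref{first} and $T^B_{p+1}\eta=T^B_p\dot\eta+B_p\eta$.

For $d\ge2$, the part of degree $d$ of the equation is
\[
(D-A)\phi_d-B\psi_d=E_d .
\]
By Taylor's formula, $E_d$ is a sum of products $c f_1\cdots f_t$ with $t\ge2$ and $c\in\cA_0\cap\cA^{R_B+1}$. Each $f_i$ is a component of $\phi_{d_i}$ or $\psi_{d_i}$, where $d_1\ge\dots\ge d_t\ge1$ and $\sum d_i=d$. At most one factor comes from $\psi$, because $F$ is affine in $u$. By Lemma \ref{linear}, it is enough to show that each product lies in $\cF^{r(d)}_p$.

By induction, the product is a sum of terms $gD^jh$ with
\[
h\in\cA^{r(d_1)},\qquad g\in\cA^{r(d_2)+j'},\qquad j,j'\le p,\qquad j+j'\le 2p-1 .
\]
The inequalities $d\ge2d_2$ and $d^2\ge4d_1d_2$ give
\begin{equation}\label{logs}
r(d_2)+p\le r(d),\qquad r(d_1)+r(d_2)+2p-1\le2r(d).
\end{equation}
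For the second one we used $2\lfloor b\rfloor>2b-2$ and integrality. Let $a=\min\{j,\,r(d)-r(d_1)\}$. Then $D^jh=D^{j-a}(D^ah)\in\cF^{r(d)}_{j-a}$. Moreover
\[
r(d_2)+j'\le r(d)-(j-a),
\]
by the first inequality of \eqref{logs} if $a=j$, and by the second one otherwise. Now \eqref{parts} gives $gD^jh\in\cF_p^{r(d)}$. This proves \eqref{claim}.

Thus $\phi_d$ and $\psi_d$ have order at most $r(d)+p$. By \eqref{pauli} and $\log_2d\le2\sqrt d$, they vanish unless
\[
d\le l(R_B+2p+2+p\log_2d)\le l(R_B+4p+2)\sqrt d .
\]
So only degrees $d\le l^2(R_B+4p+2)^2$ occur. Finally, $\phi_d$ has order at most $r(d)+p-1\le R_B+2p+p\log_2d$.
\end{proof}

\begin{theorem}\label{main}
Let $\Sigma$ be an $H^\infty$ system \eqref{sys} with $X(0)=0$, independent control vectors and $l\geq1$. Then $\Sigma$ is flat at the origin if and only if it satisfies the rank condition with some index $p\ge1$ and $\Sigma_B$ is flat at the origin. In that case, with $R_B=R(\Sigma_B)$,
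\[
R_B\le R(\Sigma)\le R_B+2p+2p\log_2\bigl(l(R_B+4p+2)\bigr).
\]
\end{theorem}

\begin{proof}
Let $\Phi$ be a flat parametrization. Modulo $J$ it gives a flat parametrization of the body, of no greater order. Let $\mathfrak m$ denote the ideal of functions vanishing at the origin. Then $\Phi$ induces an isomorphism between the $\R[D]$-modules $\mathfrak m/\mathfrak m^2$ of $\cO_\Sigma$ and of $\cA$, and the latter is free. If the rank condition failed for every index, the linear forms in $x$ annihilating all $F_x(0,0)^jF_u(0,0)$ would form a nonzero finite-dimensional submodule. This is impossible in a free module.

Conversely, take $\phi,\psi$ from Proposition \ref{series}. The substitution $\Phi x=\phi$, $\Phi u^{(s)}=D^s\psi$ commutes with $D$ and has the stated order. It remains to invert it.

Identify $\cA_0$ with $\cO_{\Sigma_B}$ through the parametrization of the body. Define a substitution $\Psi:\cA\to\cO_\Sigma$ commuting with $D$ as follows: the even part of $w$ goes to the flat output of the body, and $\eta$ goes to the coordinate $\theta_p$ of \eqref{chain}. Then $\Phi\Psi$ and $\Psi\Phi$ fix every variable modulo $J^2$. For the even variables this holds because the maps of the body are mutually inverse. For $\eta$ it holds because the coordinate $\theta_p$ of $\phi_1$ is $\eta$. For $\theta$ and $\nu$ it holds because they satisfy $(D-A)\theta=B\nu$ modulo $J^2$, so that they are recovered from $\theta_p$ by \eqref{chain}. The derivatives of these variables follow by applying $D$.

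Hence $\Psi\Phi$ is the identity on each $J^d/J^{d+1}$. Since $\bigcap_dJ^d=0$, the map $\Phi$ is injective. By Lemma \ref{inverse}, applied to $\Theta=\Phi\Psi$, the substitution $\Psi\widetilde\Theta$ is a right inverse of $\Phi$. It is therefore a two-sided inverse.
\end{proof}

\begin{corollary}
Let $\Sigma$ be a linear control system with independent control vectors, $l\geq1$ of them odd, on a Lie supergroup whose even Lie algebra is abelian. Then $\Sigma$ is flat at $e$ if and only if it satisfies the super ad-rank condition. If the index is $p\geq1$, then $R(\Sigma)\le3p+2p\log_2(l(5p+2))$.
\end{corollary}

\begin{proof}
In exponential coordinates the body is an ordinary linear system. Under the rank condition it is flat with $R_B\le p$, by Brunovsk\'y's theorem. Now apply Theorem \ref{main}.
\end{proof}

\section{Control Systems of Large Order}\label{sec4}

In this section we show that the dependence on $l$ in Theorem \ref{main} is unavoidable. The starting point is the argument of Hilbert, Sluis and Rouchon \cite{hilbert,sluis,rouchon}. One differentiates the equations twice with respect to the highest derivative of $w$, and finds that the square of a partial derivative vanishes. With odd variables this is no contradiction. We therefore continue through all the lower derivatives, while keeping track of indices of nilpotency.

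\subsection{Index of Nilpotency}

Fix an even element $\epsilon\in\cA$. For a finite family $\mathbf f$ of elements of $\cA$, each even or odd, let $(\mathbf f)$ be the ideal that it generates, and put
\[
\kappa(\mathbf f)=\inf\{N\ge1\mid\epsilon^N(\mathbf f)^N=0\}.
\]
This number depends only on the ideal and increases with it. A vector is regarded as the family of its components. The point of the next lemma is that its constants do not depend on the size of the families. Part (c) adapts a classical argument of differential algebra \cite{ritt}.

\begin{lemma}\label{nil}
\begin{enumerate}
\item[(a)] If $(\mathbf f)\subset(\mathbf g)+(\mathbf h)$, then $\kappa(\mathbf f)\le\kappa(\mathbf g)+\kappa(\mathbf h)$.
\item[(b)] If $\epsilon(\mathbf f)^2\subset(\mathbf g)$, then $\kappa(\mathbf f)\le2\kappa(\mathbf g)$.
\item[(c)] If $\delta$ is an even derivation of $\cA$, then $\kappa(\delta\mathbf f)\le6\kappa(\mathbf f)$.
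\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by expanding a power of the sum. Part (b) follows from $\epsilon^{2N}(\mathbf f)^{2N}\subset\epsilon^N(\mathbf g)^N$.

For (c), let $N=\kappa(\mathbf f)<\infty$. Adjoin supercommuting indeterminates $t_i$ of the same parity as $f_i$, with $\delta t_i=0$. The elements $f=\sum t_if_i$ and $h=\epsilon f$ are even, and $h^N=0$. Suppose that $h^a(\delta h)^b=0$ with $a\ge1$. Applying $\delta$ and multiplying by $\delta h$ gives $h^{a-1}(\delta h)^{b+2}=0$. By induction, $(\delta h)^{2N}=0$. Since $\epsilon^2\delta f=\epsilon\,\delta h-h\,\delta\epsilon$, we get $(\epsilon^2\delta f)^{3N}=0$, and so $\epsilon^{6N}(\delta f)^{6N}=0$. Comparing coefficients in the $t_i$ shows that $\epsilon^{6N}$ annihilates every product of $6N$ of the $\delta f_i$ in which no odd factor is repeated. The other products are zero.
\end{proof}

Given one even component $w_*$ of $w$, write $\partial_t=\partial/\partial w_*^{(t)}$ for $t\ge0$ and $\partial_t=0$ for $t<0$. These are commuting even derivations, and
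\begin{equation}\label{comm}
\partial_tD=D\partial_t+\partial_{t-1},\qquad\partial_t^2D=D\partial_t^2+2\partial_{t-1}\partial_t .
\end{equation}
When a flat parametrization is given, we use it to identify $\cO_\Sigma$ with $\cA$. An even state coordinate $y$ then has a nonzero linear part. So $w_*$ can be chosen such that $\partial_ty$ is invertible for some $t\ge0$.

\subsection{Lower Bound on Superspace}

Take even states $z_0,\dots,z_3$ and odd states $\alpha_j,\beta_j$, $1\le j\le 2q$. Put
\[
\epsilon=\sum_{j=1}^q\alpha_{2j-1}\alpha_{2j},\qquad
\sigma=\sum_{j=1}^q(\beta_{2j-1}\alpha_{2j}+\alpha_{2j-1}\beta_{2j}),
\]
and consider the following system with one even control and $l=2q$ odd controls:
\begin{equation}\label{ex}
\dot z_0=z_1+\sigma^2,\quad \dot z_1=z_2+\epsilon z_3^2,\quad\dot z_2=z_3,\quad\dot z_3=u_1,\qquad
\dot\alpha_j=\beta_j,\quad\dot\beta_j=\nu_j .
\end{equation}
Its body is a chain of four integrators, and it satisfies the rank condition with index $3$.

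\begin{theorem}\label{space}
The system \eqref{ex} is flat at the origin, and its order satisfies
\[
\tfrac19\log_2l-2\le R\le 9+6\log_2(17l).
\]
\end{theorem}

\begin{proof}
Flatness and the upper bound follow from Theorem \ref{main}. Take any flat parametrization of order $R$, and choose $w_*$ such that some $\partial_tz_0$ is invertible. In $\cA$ we have
\begin{equation}\label{two}
Dz_0=z_1+(D\epsilon)^2,\qquad Dz_1=z_2+\epsilon(Dz_2)^2 .
\end{equation}
Let $\mathbf f=(z_0,z_1,z_2,\epsilon)$ and $\kappa_t=\kappa(\partial_t\mathbf f)$, so that $\kappa_{R+1}=1$.

Fix $t$, and let $\mathcal I$ be the ideal generated by the five families
\[
\partial_t\mathbf f,\quad D\partial_t\mathbf f,\quad\partial_t^2\mathbf f,\quad\partial_{t-1}\partial_t\mathbf f,\quad D\partial_t^2\mathbf f .
\]
By Lemma \ref{nil}, $\kappa(\mathcal I)\le(1+6+6+6+36)\kappa_t=55\kappa_t$. By \eqref{comm}, we have $\partial_tD\mathbf f\equiv\partial_{t-1}\mathbf f$ and $\partial_t^2D\mathbf f\equiv0$ modulo $\mathcal I$. Applying $\partial_t^2$ to \eqref{two} therefore gives
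\[
(\partial_{t-1}\epsilon)^2\in\mathcal I,\qquad\epsilon(\partial_{t-1}z_2)^2\in\mathcal I .
\]
So $\kappa(\partial_{t-1}\epsilon)$ and $\kappa(\partial_{t-1}z_2)$ are at most $110\kappa_t$. Applying $\partial_t$ to \eqref{two} shows that $\partial_{t-1}z_0$ and $\partial_{t-1}z_1$ lie in $\mathcal I+(\partial_{t-1}\epsilon)+(\partial_{t-1}z_2)$. Hence $\kappa_{t-1}\le275\kappa_t$.

It follows that $\kappa_t\le275^{R+1}$ for all $t\ge0$. One of the ideals $(\partial_t\mathbf f)$ is the whole algebra, so $\epsilon^{275^{R+1}}=0$. On the other hand $\epsilon^q=q!\,\alpha_1\cdots\alpha_{2q}\ne0$. Thus $275^{R+1}>l/2$, and the lower bound follows from $275<2^9$.
\end{proof}

\subsection{Lower Bound on Lie Supergroups}

To obtain linear systems on Lie supergroups, we use repeated semidirect products.

Let $\Sigma$ be a linear system on $\cG$, and let $\varphi_\tau$ be the flow of its drift. By a \emph{$\Sigma$-module} we mean a finite-dimensional real super vector space $W$, with a representation $\rho$ of $\cG$ and an even endomorphism $L$, such that
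\[
\rho(\varphi_\tau x)=e^{\tau L}\rho(x)e^{-\tau L}.
\]
Direct sums and tensor products of modules are modules; on a tensor product the endomorphism is $L\otimes1+1\otimes L$. We write $\rho$ and $L$ for the data of any module. A sum of copies of a module remains a module if we add to $L$ the shift $(a_0,\dots,a_j)\mapsto(a_1,\dots,a_j,0)$, since the shift commutes with $\rho$ and $L$.

\begin{lemma}\label{extension}
Let $W$ be a $\Sigma$-module, $c\in W$ an even vector and $W'\subset W$ a graded subspace. Adjoin to $\Sigma$ the equation
\[
\dot\mu=L\mu+\rho(x)c-c+\rho(x)v,
\]
with a new control $v$ in $W'$.
\begin{enumerate}
\item[(a)] The result is a linear control system on $W\rtimes\cG$.
\item[(b)] If $\Sigma$ satisfies the rank condition with index $p$ and $W=\sum_{j=0}^pL^jW'$, then so does the new system.
\item[(c)] If $c=0$, then $\widehat W=W\oplus\R\be$, with $\be$ even, is a module of the new system under
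\[
\hat\rho(\mu,x)=\begin{pmatrix}\rho(x)&\mu\\0&1\end{pmatrix},\qquad\widehat L=L\oplus0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The product is $(\mu,x)(\mu',x')=(\mu+\rho(x)\mu',xx')$. The left-invariant fields coming from $\mathfrak g$ do not move $\mu$, and those coming from $W$ are $\dot\mu=\rho(x)v$. The drift is the sum of the generators of two groups of automorphisms, namely $(\mu,x)\mapsto(e^{\tau L}\mu,\varphi_\tau x)$ and conjugation by $(-\tau c,e)$. This proves (a).

In the linear part at the identity, $W$ is an invariant subspace with operator $L$, and the quotient is the linear part of $\Sigma$. So the span in the rank condition contains $W$ and projects onto $T_e\cG$. This proves (b). Part (c) follows by multiplying the matrices.
\end{proof}

Fix an integer $q\ge1$. We construct linear systems $\Sigma_i$ on supergroups $\cG_i$. Each comes with a module $V_i$ and a distinguished even basis vector $\be\in V_i$, such that $y_i=\rho(x)\be$ has $\be$-component $1$.

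Let $\Sigma_0$ be $\dot a=u_1$ on $\cG_0=\R^{1|0}$. Let $V_0=\R^{2|0}$ be its affine module, so that $y_0=(a,1)$. The passage from $\Sigma_{i-1}$ to $\Sigma_i$ consists of two applications of Lemma \ref{extension}.

\medskip\noindent\emph{First extension.} Let $U=\R^{0|2q}\otimes V_{i-1}$, where the first factor is a trivial module. Take $W=U\oplus U$ with the shift, $c=0$ and $W'=(\R^{0|2q}\otimes\be)\oplus U$. For $\mu=(\mu_0,\mu_1)$ the new equations are
\begin{equation}\label{transfer}
\dot\mu_0=L\mu_0+\mu_1+\nu^i\otimes y_{i-1},\qquad\dot\mu_1=L\mu_1+\rho v .
\end{equation}
Here $\nu^i=(\nu^i_1,\dots,\nu^i_{2q})$ consists of new odd controls, and $v$ ranges over $U$.

\medskip\noindent\emph{Second extension.} Let $M=\widehat W\otimes\widehat W$ and $\hat\mu=\mu+\be$. Take four copies of $M$ with the shift, let $c=(\be\otimes\be,0,0,0)$, and control the whole of the last copy. The new equations are
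\begin{equation}\label{square}
\begin{gathered}
\dot m_0=Lm_0+m_1+\hat\mu\otimes\hat\mu-\be\otimes\be,\\
\dot m_1=Lm_1+m_2,\qquad\dot m_2=Lm_2+m_3,\qquad\dot m_3=Lm_3+\rho v' .
\end{gathered}
\end{equation}
The drift moves $m_3$ by $e^{\tau L}$. So the formula of Lemma \ref{extension}(c), with $m_3$ in place of $\mu$, makes $V_i=M\oplus\R\be$ a $\Sigma_i$-module, and $y_i=m_3+\be$.

\medskip
Below, $\dim$ denotes the sum of the even and odd dimensions.

\begin{theorem}\label{group}
There is an absolute integer constant $C_0$ with the following property. For $N\ge1$ and $q=C_0^{N^2}$, the system $\Sigma_N$ is a linear control system on a nilpotent Lie supergroup $\cG_N$, and:
\begin{enumerate}
\item it satisfies the super ad-rank condition with index $3$;
\item its body is flat of order at most $3$;
\item it is flat at $e$, and $R(\Sigma_N)\ge N$;
\item $\log_2\log_2\dim\cG_N\le N+O(\log(N+1))$.
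\end{enumerate}
In particular, $R(\Sigma_N)\ge(1-o(1))\log_2\log_2\dim\cG_N$.
\end{theorem}

\begin{proof}
All the representations used are unipotent, so $\cG_N$ is nilpotent. Part 1 follows from Lemma \ref{extension}.

On the body $\nu^i=0$, so the term $\nu^i\otimes y_{i-1}$ disappears. Take as flat output the coordinate $a$ together with the even components of $\mu_0$ and $m_0$ at every stage. Equations \eqref{transfer} and \eqref{square} express $\mu_1,m_1,m_2,m_3$ with orders at most $1,1,2,3$. The remaining equations determine the controls, because $\rho$ is invertible. This proves part 2, and Theorem \ref{main} shows that $\Sigma_N$ is flat.

For the lower bound, let $q$ be arbitrary for the moment. Suppose that there is a flat parametrization of order at most $N-1$. Choose $w_*$ such that some $\partial_ta$ is invertible, and define $\kappa$ by means of
\[
\epsilon=\prod_{i=1}^N\sum_{j=1}^q\nu^i_{2j-1}\nu^i_{2j}.
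\]
The controls are independent variables of $\cO_{\Sigma_N}$, so $\epsilon^q\ne0$. Put $K_s(\mathbf f)=\max_{t\ge s}\kappa(\partial_t\mathbf f)$. If $\mathbf f$ consists of states, then $\partial_t\mathbf f=0$ unless $0\le t<N$. Below, $C$ denotes absolute constants. We claim that
\begin{equation}\label{descent}
K_{s-1}(y_{i-1})\le C^NK_s(y_i)\qquad(1\le i,s\le N).
\end{equation}
The proof has three steps, all concerning the variables of stage $i$.

\smallskip\noindent\emph{Step 1.} For $j=1,2$, equations \eqref{comm} and \eqref{square} give
\[
\partial_{t-1}m_j=\partial_tm_{j+1}-(D-L)\partial_tm_j .
\]
By Lemma \ref{nil}, $\kappa(\partial_{t-1}m_j)\le\kappa(\partial_tm_{j+1})+7\kappa(\partial_tm_j)$. Descending from $t=N$, first for $j=2$ and then for $j=1$, we obtain
\[
K_{s-2}(m_1)\le C^NK_s(m_3)=C^NK_s(y_i).
\]

\smallskip\noindent\emph{Step 2.} Put $Q=\hat\mu\otimes\hat\mu-\be\otimes\be=(D-L)m_0-m_1$ and $\lambda_t=\kappa(\partial_tm_0)+\kappa(\partial_tm_1)$. By \eqref{comm},
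\[
\partial_t^2Q=(D-L)\partial_t^2m_0+2\partial_{t-1}\partial_tm_0-\partial_t^2m_1,
\]
so $\kappa(\partial_t^2Q)\le C\lambda_t$. The components of $\mu$ occur among those of $Q$, along $W\otimes\be$. Hence the identity
\[
2\,\partial_t\mu\otimes\partial_t\mu=\partial_t^2Q-\partial_t^2\mu\otimes\hat\mu-\hat\mu\otimes\partial_t^2\mu
\]
shows that the square of the ideal $(\partial_t\mu)$ lies in $(\partial_t^2Q)$. By Lemma \ref{nil}(b), $\kappa(\partial_t\mu)\le C\lambda_t$. Next,
\[
\partial_{t-1}m_0=\partial_tQ+\partial_tm_1-(D-L)\partial_tm_0,
\]
and $(\partial_tQ)\subset(\partial_t\mu)$. So also $\kappa(\partial_{t-1}m_0)\le C\lambda_t$. Descending from $t=N$ gives
\[
K_{s-2}(\mu)\le C^NK_{s-2}(m_1).
\]

\smallskip\noindent\emph{Step 3.} Put $b=\nu^i\otimes y_{i-1}=(D-L)\mu_0-\mu_1$. By \eqref{comm} and Lemma \ref{nil}, $K_{s-1}(b)\le CK_{s-2}(\mu)$. The components of $\nu^i$ occur among those of $b$, because $y_{i-1}$ has $\be$-component $1$. Thus all components of
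\[
\nu^i\otimes\partial_ty_{i-1}=\partial_tb-\partial_t\nu^i\otimes y_{i-1}
\]
lie in $(\partial_tb)$. Since $\epsilon\in(\nu^i)$, we get $\epsilon(\partial_ty_{i-1})\subset(\partial_tb)$. Lemma \ref{nil}(b) gives $K_{s-1}(y_{i-1})\le2K_{s-1}(b)$. This proves \eqref{descent}.

\smallskip
Now $K_N(y_N)=1$. Applying \eqref{descent} with $s=i=N,\dots,1$ gives $K_0(y_0)\le C_0^{N^2}$ for an absolute integer $C_0$. As some $\partial_ta$ is invertible, $\epsilon^{C_0^{N^2}}=0$. For $q=C_0^{N^2}$ this contradicts $\epsilon^q\neq0$, and part 3 follows.

Finally, let $n_i=\dim V_i$. Then $n_0=2$ and $n_i=(4qn_{i-1}+1)^2+1\le(5qn_{i-1})^2$. Hence $25q^2n_N\le(50q^2)^{2^N}$. Stage $i$ adds at most $5n_i$ coordinates, so $\dim\cG_N\le1+5Nn_N$. Since $\log q=O(N^2)$, part 4 follows.
\end{proof}

\begin{remark}
In both lower bounds, invertibility of $\Phi$ is used only to know that one even state has a nonzero linear part and that $\epsilon^q\ne0$. So the bounds hold for every substitution commuting with $D$ for which the components of $(\Phi x,\Phi u)$ have independent differentials at the origin.
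\end{remark}

\subsection{Examples}

\begin{example}
The condition on the body in Theorem \ref{main} does not follow from the rank condition. Consider
\[
\dot z_0=z_1+z_2^2,\qquad\dot z_1=z_2,\qquad\dot z_2=u_1,\qquad \dot\theta=\nu_1 .
\]
The drift normalizes the span of $\partial_{z_2}$, $\partial_{z_1}+2z_2\partial_{z_0}$, $\partial_{z_0}$ and $\partial_\theta$. So this is a linear system on the product of the Heisenberg group with $\R^{0|1}$. It satisfies the super ad-rank condition with index $2$. Its body is the equation $\dot z_0=z_1+\dot z_1^2$, whose velocity sets are parabolas. The velocity sets of a flat system are ruled \cite{sluis,rouchon}, so the system is not flat.
\end{example}

\begin{example}
Take the system on $OSp(2|1)$ from \cite{spk}, in the basis $Y^1,Y^2,Y^3,\Xi^1,\Xi^2$ used there. The drift $X$ is induced by $Y^2+Y^3$, and the control vectors are $Y^2$ and $\Xi^1$. Up to nonzero factors,
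\[
\ad(X)Y^2=Y^1,\quad\ad(X)Y^1=Y^3-Y^2,\quad\ad(X)\Xi^1=\Xi^2,\quad
\llbracket\Xi^1,\Xi^1\rrbracket=Y^2,\quad\llbracket\Xi^2,\Xi^2\rrbracket=Y^3 .
\]
So the super ad-rank condition holds with index $2$. The body has three states and one control, and $Y^2,\ad(X)Y^2$ span an involutive distribution. By \cite{jr}, the body is linearizable by static feedback. Theorem \ref{main} shows that the whole system is flat at $e$.

However, the whole system is not linearizable by static feedback. The distribution $\Delta$ spanned by $Y^2,\Xi^1$ is involutive, so $\Delta+\llbracket X,\Delta\rrbracket$ is invariant under static feedback. For a Kalman system this larger distribution is involutive. Here it contains $\Xi^2$ but not $Y^3$.
\end{example}

\section{Conclusion}\label{sec5}

For $H^\infty$ systems with independent control vectors and a flat body, the super ad-rank condition is necessary and sufficient for flatness at the equilibrium. Thus the relation with the Kalman condition extends to an exact equivalence of systems. The bound $R\le p$, valid for linear systems on superspace, does not extend. With the index and the order of the body at most three, the largest order among control-affine systems with $l$ odd controls grows like $\log l$. Among linear systems on nilpotent Lie supergroups it is still unbounded. For that class we have a doubly logarithmic lower bound and a logarithmic upper bound, and it remains open which is closer to the truth.

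\end{document}
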